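# The Width Cost of Individual Fairness in Binarized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarized neural networks (BNNs) have no zero weights, so a neuron cannot disconnect an input. Individual fairness nevertheless asks the whole network to ignore a sensitive attribute. This paper determines how much width is needed to make a BNN fair while keeping its predictions on a reference group. Suppose that the network has one internal block of $m$ neurons and that the attribute has $k$ bits. If the length of the network is kept, the worst-case width lies between $(m/5000)^{k+2}$ and $(64m)^{k+2}$. In particular, a single sensitive bit cubes the width. If one block may be added, the width drops to $\Theta(km)$, and further blocks do not improve this order. We also find the exact exponent for every encoding of the attribute. Let $\kappa$ be the least degree of a polynomial that agrees with parity on the codewords. At fixed length, the width is $\Theta(m)$ if $\kappa=0$ and $\Theta(m^{\kappa+2})$ otherwise.

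## 1 Introduction

BNNs restrict weights and activations to $\pm1$, which makes them attractive for devices with little memory [9]. When they take decisions about people, they are also expected to be individually fair [4]. In its simplest form, this means that changing only a sensitive attribute never changes the label.

Tao et al. [12] express this requirement in their temporal logic BLTL. They synthesize the length of a network and input-output relations for its blocks, and then train the blocks. Their "enhancement" procedure keeps the length and the widths of a given network. In another experiment, their tool chooses between two and three blocks.

During synthesis, however, a block is an arbitrary Boolean function. Fairness then costs nothing, since the first block may discard the attribute. A real block reads every sensitive bit with weight $+1$ or $-1$, and the effect of these bits has to be cancelled by other neurons. This leads to the following question.

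> *Which hyper-parameters guarantee that a real BNN can be made exactly fair without changing its predictions on a reference group?*

We answer it for binary classifiers with two blocks, the shape of the baselines 66-32-2 and 66-20-2 of [12]. The obstruction turns out to be parity. We associate a polynomial with each sum of neurons, and show that the sensitive bits force it to vanish at $-1$. The order of this zero determines the width.

Our contributions are the following.

- We show that keeping the length raises the width from $m$ to $\Theta(m)^{k+2}$ for a $k$-bit attribute, with absolute constants.
- We show that one additional block reduces this to $\Theta(km)$, which is optimal at every length.
- We determine the exponent for every encoding of the attribute. For instance, appending a parity bit to the attribute makes the two-block width linear in $m$.

**Related Work.** Verification of BNNs is studied in [11]. Individual fairness of real-weighted networks is certified or enforced in [2,10,14]. For those networks our question does not arise, because the weights of the attribute can be set to zero.

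The closest result is due to Yayla et al. [13]. They show that one hidden layer of a fully connected BNN is universal on binary inputs, with width exponential in the input length. On real inputs, they exhibit a function that ignores one of its two arguments and can be approximated with two hidden layers but not with one. We obtain a quantitative separation on binary inputs, with matching bounds that do not depend on the input length. We know of no earlier bounds of this kind.

Several of our tools are classical. Approximating a threshold gate by a sum of simpler gates, which the next layer absorbs, is familiar from [6]. Our bound for covers by spheres is the parity argument of Alon et al. [1], and related covers are applied to threshold circuits in [8]. Proposition 1 uses the discriminator method of [7].

**Outline.** Section 2 fixes notation, and Section 3 states the results. Section 4 translates the problem into one about polynomials. Section 5 gives the constructions and Section 6 the lower bounds. Section 7 concludes. Three proofs are deferred to the appendix.

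## 2 Preliminaries

Let $\mathbb B=\{0,1\}$. We write $|s|$ for Hamming weight and $d(s,v)$ for Hamming distance. A *sphere* is a set $\{s: d(s,v)=r\}$. For $T\subseteq\{1,\dots,k\}$, let $\chi_T(s)=(-1)^{\sum_{j\in T}s_j}$, and let $\chi(s)=(-1)^{|s|}$. The functions $\chi_T$ with $|T|\le r$ span the polynomials of degree at most $r$ on $\mathbb B^k$. For a Laurent polynomial, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the norms of its coefficient sequence.

Let $H(z)=1$ for $z\ge0$ and $H(z)=0$ otherwise. A *unit form* is a function $\ell(x)=\langle w,x\rangle+b$ on $\mathbb B^n$, with $w\in\{-1,1\}^n$ and $b\in\mathbb Z$. Equivalently, it is $-d(x,v)$ plus an integer, for some $v$. A *neuron* is a function $H(\ell(x))$ with $\ell$ a unit form. Since $1-H(z)=H(-z-1)$ on the integers, the negation of a neuron is a neuron.

An *internal block* is a tuple of neurons. This is the usual block of [11,12], with batch normalization absorbed into the bias. A BNN consists of one or more internal blocks followed by an output block. Its *length* is the number of blocks, and its *width* is the largest number of neurons in an internal block.

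We consider two labels. The output block compares two biased sums with weights $\pm1$, whose difference has weights in $\{0,\pm2\}$. After deleting and negating neurons, a two-block BNN therefore computes
$$F(x)=H\Big(\sum_{i=1}^mH(\ell_i(x))-\theta\Big),\qquad\theta\in\mathbb Z,\tag{1}$$
where $m$ is at most its width. Conversely, (1) is a two-block BNN of width $m$.

We use the following theorem of Erdős [5]. If $a_1,\dots,a_\Delta$ are nonzero reals and $\xi_1,\dots,\xi_\Delta$ are independent uniform bits, then $\sum_j\xi_ja_j$ takes any given value with probability at most $2^{-\Delta}\binom{\Delta}{\lfloor\Delta/2\rfloor}\le\Delta^{-1/2}$.

## 3 Fair Versions of a BNN

### 3.1 Specification and Main Results

The sensitive attribute occupies $k\ge1$ input bits. Its legal values form a nonempty *code* $S\subseteq\mathbb B^k$. The fairness formula of [12] quantifies over all inputs, which is the case $S=\mathbb B^k$.

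A BNN $\mathcal N$ on $\mathbb B^n\times\mathbb B^k$ is a *fair version* of $F:\mathbb B^n\to\mathbb B$ if
$$\mathcal N(x,s)=F(x)\qquad\text{for all }x\in\mathbb B^n,\ s\in S.$$
For networks of length $L$, this is the BLTL specification $\bigwedge_{x}\bigwedge_{s\in S}\big(\rhd^L(x,s)=F(x)\big)$.

To repair an unfair network $\mathcal N_0$, choose a reference value $s_0\in S$ and put $F=\mathcal N_0(\cdot,s_0)$. This is a BNN with the same length and width as $\mathcal N_0$, and every BNN arises in this way. Its fair versions are exactly the fair networks that agree with $\mathcal N_0$ on the reference group.

Let $\Pi_L(S,m)$ be the least $M$ such that every two-block BNN of width at most $m$, on any number of inputs, has a fair version of length $L$ and width at most $M$. Two parameters of the code govern this quantity:

- $\kappa(S)$ is the least degree of a real polynomial that equals $\chi$ on $S$;
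- $\tau(S)$ is the least number of spheres that cover $S$.

Thus $\kappa(\mathbb B^k)=k$, and $\kappa(S)=0$ exactly when all codewords have the same parity.

**Theorem 1.** *Fix a code $S$ and let $\kappa=\kappa(S)$. With constants depending only on $S$,*
$$\Pi_2(S,m)=\begin{cases}\Theta(m)&\text{if }\kappa=0,\\ \Theta(m^{\kappa+2})&\text{if }\kappa\ge1.\end{cases}$$
*Moreover, $\Pi_2(S,m)=m$ if and only if $S$ lies on a sphere. For all $k,m\ge1$,*
$$(m/5000)^{k+2}\le\Pi_2(\mathbb B^k,m)\le(64m)^{k+2}.$$

For fixed $S$, the networks used in the lower bounds have input length polynomial in $m$.

**Theorem 2.** *The following hold for every code $S\subseteq\mathbb B^k$ and every $m\ge1$.*

1. *$\Pi_3(S,m)\le2(k+1)m$. If the second block may be arbitrarily wide, then $(k+1)m$ neurons suffice in the first block.*
2. *Some two-block BNN of width $m$ has the property that every fair version, of any length, has at least $\tau(S)m$ neurons in its first block.*
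3. *$\tau(\mathbb B^k)\ge2\lceil k/2\rceil$.*

Hence $\Pi_3(\mathbb B^k,m)=\Theta(km)$. For odd $k$ and $S=\mathbb B^k$, the optimal worst-case size of the first block is exactly $(k+1)m$.

### 3.2 Illustrating the Bounds

*Encodings.* Table 1 applies Theorem 1 to an attribute with a fixed number $q\ge2$ of values.

**Table 1.** Worst-case width of a fair version with two blocks.

| Encoding | $\kappa$ | Width |
|---|---|---|
| one-hot | $0$ | $m$ |
| binary numerals with a parity bit | $0$ | $\Theta(m)$ |
| a single bit, or thermometer code $1^j0^{k-j}$ | $1$ | $\Theta(m^3)$ |
| binary numerals $0,\dots,q-1$ | $\lfloor\log_2q\rfloor$ | $\Theta(m^{\lfloor\log_2q\rfloor+2})$ |

One-hot codewords lie on a sphere, and thermometer codewords are affinely independent. The binary numerals form a downward closed set. On such a set, the monomials $\prod_{j\in T}s_j$ indexed by codewords form a basis, and all other monomials vanish. Since $\chi=\sum_T(-2)^{|T|}\prod_{j\in T}s_j$, the degree $\kappa$ is the largest weight of a codeword.

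*Short inputs.* A large increase is already visible when the input length equals the width.

**Proposition 1.** *The parity of $n$ bits is a two-block BNN of width $n$. For $S=\mathbb B^k$, each of its two-block fair versions has width at least $\binom{n+k}{k}^{1/2}$.*

*Proof.* Parity equals $\sum_{j=1}^n(-1)^{j+1}H(|x|-j)$, which gives the first claim. A fair version with neurons $g_1,\dots,g_M$ and threshold $\theta$ satisfies
$$(-1)^{|x|+1}\Big(\sum_jg_j(x,s)-\theta+\tfrac12\Big)\ge\tfrac12 .$$
Averaging gives $\sum_j|\mathbb E[(-1)^{|x|}g_j]|\ge1/2$. A neuron is symmetric up to negation of inputs, so its $\binom{n+k}{k}$ Fourier coefficients of degree $n$ have equal absolute value. By Parseval's identity for $g_j-1/2$, each is at most $\frac12\binom{n+k}k^{-1/2}$. ∎

For example, with 60 ordinary bits and 6 sensitive bits, the architecture 66-$M$-2 needs $M\ge9532$. The construction in Section 5.2 gives 66-840-60-2.

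## 4 From Networks to Polynomials

### 4.1 Gadgets

We wish to imitate $H(z)$, where $z$ is the value of a unit form, by neurons that also read $s$. A *gadget* of *size* $M$ is a sum
$$G(z,s)=\sum_{j=1}^M\sigma_jH\big(z-b_j-d(s,v_j)\big),\qquad \sigma_j=\pm1,\quad b_j\in\mathbb Z,\quad v_j\in\mathbb B^k.$$
Its *gain* is $W=\sum_j\sigma_j$, and its *error* is $E(z,s)=G(z,s)-WH(z)$. The error is integer-valued and vanishes for all but finitely many $z\in\mathbb Z$. Put $E_s(t)=\sum_zE(z,s)t^z$. Taking differences in $z$ gives
$$\sum_{j=1}^M\sigma_jt^{b_j+d(s,v_j)}=W+(1-t)E_s(t).\tag{2}$$
Conversely, if the $p_v$ are integer Laurent polynomials, then $\sum_vp_v(t)t^{d(s,v)}$ is the left side of (2) for a gadget of size $\sum_v\|p_v\|_1$.

**Lemma 1.** *Suppose that a gadget of size $M$ satisfies $\|E_s\|_\infty<W/(2m)$ for all $s\in S$. Then $\Pi_2(S,m)\le mM$.*

*Proof.* For $F$ as in (1), the sum $\sum_iG(\ell_i(x),s)$ differs from $W\sum_iH(\ell_i(x))$ by less than $W/2$. It therefore exceeds $W(\theta-1/2)$ exactly when $F(x)=1$. Up to an additive constant, it is a sum of $mM$ neurons. ∎

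### 4.2 A Network That Forces Gadgets

A fair version may use weights unrelated to those of the original network. We now define a network for which this does not help.

Let $N$ be even. Divide $n=(m+1)N$ input positions into groups $X_0,\dots,X_m$ of size $N$. For $1\le i\le m$, let $h_i$ be $-1$ on $X_i$ and $+1$ elsewhere. Put
$$\ell_i(x)=\langle h_i,x-\tfrac12\mathbf 1\rangle,\qquad\theta=\lceil m/2\rceil,$$
and let $F_m$ be the resulting network (1). Call $z\in\mathbb Z^m$ *coherent* if all its entries have the same parity.

**Lemma 2.** *Let $M\ge1$ and $N\ge5200k^2(mM)^5$, and consider at most $M$ neurons on $\mathbb B^n\times\mathbb B^k$. There is a map $z\mapsto x(z)$ from coherent vectors to $\mathbb B^n$ with the following properties.*

1. *$H(\ell_i(x(z)))=H(z_i)$ for all $i$.*
2. *For each of the neurons $g$, the function $(z,s)\mapsto g(x(z),s)$ is constant, or is $H(z_i-b-d(s,v))$ or its negation, for some $i,b,v$ depending only on $g$.*

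The proof is in Appendix A.1. A nonconstant neuron in item 2 is said to have *type* $i$.

Call an integer $y$ *far* if $|y|\ge2$ and $|y|\ge|b|+k+1$ for every shift $b$ in item 2. For far $y$, both $H(y-b-d(s,v))$ and $H(y-1-b-d(s,v))$ equal $H(y)=H(y-1)$. There are far integers of each sign and parity.

## 5 Fair BNN Synthesis

### 5.1 Keeping the Length

The first step removes the dependence on $s$, at the price of a factor $(1+t)^\kappa$.

**Lemma 3.** *There are $p_v\in\mathbb Z[t]$ and an integer $B\ge1$ such that*
$$\sum_{v\in\mathbb B^k}p_v(t)t^{d(s,v)}=B(1+t)^{\kappa}\qquad\text{for all }s\in S.$$
*For $S=\mathbb B^k$, one may take $p_v=1$ and $B=1$.*

*Proof.* Consider the polynomials that equal $\sum_vp_v(t)t^{d(s,v)}$ for all $s\in S$, for some choice of $p_v\in\mathbb Q[t]$. They form an ideal of $\mathbb Q[t]$. Summing coordinate by coordinate gives
$$\sum_v\chi_{T^c}(v)\,t^{d(s,v)}=\chi_{T^c}(s)(1-t)^{k-|T|}(1+t)^{|T|}.\tag{3}$$
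The case $T^c=\emptyset$ shows that the ideal contains $(1+t)^k$, and proves the last claim.

Write $\chi=\sum_{|T|\le\kappa}c_T\chi_T$ on $S$. The $c_T$ can be taken rational, since they solve a rational linear system. Then $\sum_Tc_T\chi_{T^c}=1$ on $S$. Multiply (3) by $c_T(1-t)^{|T|}(1+t)^{\kappa-|T|}$ and sum over $T$. This shows that the ideal contains $(1-t)^k(1+t)^\kappa$. It therefore contains the greatest common divisor $(1+t)^\kappa$ of the two polynomials. Clearing denominators finishes the proof. ∎

The second step approximately inverts that factor.

**Lemma 4.** *Let $\kappa,m\ge1$ and $W_0=2^{\kappa+2}m$. There are integer Laurent polynomials $a$ and $E_0$ such that*
$$(1+t)^\kappa a(t)=W_0+(1-t)E_0(t),\qquad\|E_0\|_\infty<\frac{W_0}{2m},\qquad\|a\|_1\le\kappa(16m)^{\kappa+1}.$$

The proof is in Appendix A.2.

*Proof of the upper bounds in Theorem 1.* Let $\beta=\sum_v\|p_v\|_1$. If $\kappa=0$, Lemma 3 gives a gadget of size $\beta$ with gain $B$ and no error. Hence $\Pi_2(S,m)\le\beta m$. If $S$ lies on the sphere $d(s,v)=r$, the gadget $H(z+r-d(s,v))$ gives $\Pi_2(S,m)\le m$.

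If $\kappa\ge1$, the polynomials $ap_v$ define a gadget of size at most $\beta\|a\|_1$. It has gain $BW_0$, and $E_s=BE_0$ for all $s\in S$. By Lemma 1,
$$\Pi_2(S,m)\le\beta\kappa m(16m)^{\kappa+1}.$$
For $S=\mathbb B^k$ we have $\beta\kappa=2^kk\le4^k$, so this is at most $(64m)^{k+2}$. ∎

### 5.2 Adding a Block

*Proof of Theorem 2(1).* For $z\in\mathbb Z$ and $s\in\mathbb B^k$, put
$$C(z,s)=\sum_{j=0}^kH\big(z+(-1)^j(|s|-j)\big).$$
At $z=0$, this counts the even $j\le|s|$ and the odd $j\ge|s|$. Their number is
$$\big(\lfloor|s|/2\rfloor+1\big)+\big(\lceil k/2\rceil-\lfloor|s|/2\rfloor\big)=\lceil k/2\rceil+1.$$
At $z=-1$, exactly the term $j=|s|$ is lost. Since $C$ is nondecreasing in $z$,
$$H(z)=H\big(C(z,s)-\lceil k/2\rceil-1\big).\tag{4}$$

Given (1), let the first block contain two copies of each of the $(k+1)m$ neurons in the sums $C(\ell_i(x),s)$. The $i$-th neuron of the second block gives weights $(1,1)$ to the pairs belonging to $\ell_i$, and weights $(1,-1)$ to all other pairs. It receives $2C(\ell_i(x),s)$, so by (4) it computes $H(\ell_i(x))$ with a suitable bias. The output block is unchanged.

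Without the copies, the output of the first block still determines $F(x)$. The second block can then contain the indicator $H(-d(\cdot,u))$ of each accepted pattern $u$, and the output block takes their disjunction. ∎

## 6 Optimality of the Constructions

### 6.1 Networks of Any Length

*Proof of Theorem 2(2).* Take $F_m$ with $N$ as in Lemma 2 for $M=\tau(S)m$. Consider a fair version with at most $M$ neurons in its first block, and apply the lemma to them.

Fix $i$. Let $z_i=0$, and let the other entries of $z$ be even and far, with exactly $\theta-1$ of them positive. Then $F_m(x(z))=1$ and $F_m(x(z-\mathbf 1))=0$. For each $s\in S$, some neuron of the first block must therefore distinguish $(x(z),s)$ from $(x(z-\mathbf 1),s)$. Such a neuron has type $i$, and its parameters satisfy $d(s,v)=-b$.

Thus the neurons of type $i$ define spheres that cover $S$. Each of the $m$ types consequently has at least $\tau(S)$ neurons. ∎

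This also proves the claims of Theorem 1 about $\kappa=0$ and about spheres.

*Proof of Theorem 2(3).* We follow [1]. Each sphere lies within one parity class. In a cover of $\mathbb B^k$, let $P(s)$ be the product of $d(s,v)-r$ over the spheres in one class. Then $P$ vanishes on that class and takes odd values on the other. Hence $P\ne0$ and $\chi P=\pm P$.

Multiplication by $\chi$ exchanges $\chi_T$ and $\chi_{T^c}$, so $P$ has degree at least $k/2$. Each class therefore needs at least $\lceil k/2\rceil$ spheres. ∎

### 6.2 Networks with Two Blocks

Let $\kappa\ge1$. On $S$, the function $\chi$ is not a polynomial of degree less than $\kappa$. By linear duality, there is $\lambda:S\to\mathbb R$ such that
$$\sum_s\lambda(s)=1,\qquad\sum_s\lambda(s)\chi(s)P(s)=0\quad\text{whenever }\deg P<\kappa.\tag{5}$$
Let $\Lambda=\sum_s|\lambda(s)|\ge1$, and let $\lambda_0$ be the least nonzero $|\lambda(s)|$. For $S=\mathbb B^k$ we take $\lambda=2^{-k}$, so that $\Lambda=1$. The *weighted error* of a gadget is
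$$\eta=\sum_s|\lambda(s)|\,\|E_s\|_\infty .$$

**Lemma 5.** *Let $\rho\ge8$. A gadget with gain $W\ge1$ and weighted error $\eta\le W/\rho$ has size at least*
$$\frac{\lambda_0\,\kappa!}{2\Lambda k^\kappa}\;\rho\Big(\frac{\rho}{8\pi}\Big)^{\kappa}.$$

The proof is in Appendix A.3. It remains to show that a fair version of $F_m$ contains many accurate gadgets.

*Proof of the remaining lower bounds in Theorem 1.* Let $m\ge288\Lambda$, and put
$$M_0=\frac{\lambda_0\,\kappa!\,m^2}{216\Lambda^2k^\kappa}\Big(\frac m{288\pi\Lambda}\Big)^\kappa .$$
Take $F_m$ with $N$ as in Lemma 2 for $M=\lceil M_0\rceil$. Consider a two-block fair version of width at most $M$, written in the form (1). We show that its width is at least $M_0$.

Apply Lemma 2, collect the neurons of type $i$ into a gadget $G_i$, and move all constants into the threshold. For some $\theta'$, all coherent $z$ and all $s\in S$,
$$\sum_{i=1}^mG_i(z_i,s)\ge\theta'\iff\sum_{i=1}^mH(z_i)\ge\theta.\tag{6}$$
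Let $G_i$ have gain $W_i$, error $E_i$ and weighted error $\eta_i$. For far $y$, we have $G_i(y,s)=W_iH(y)$.

*The gains are positive.* Choose all entries far, with exactly $\theta-1$ positive entries other than $z_i$. Changing the sign of $z_i$ in (6) shows that $W_i\ge1$. Renumber the gadgets so that $W_m$ is the smallest gain.

*The errors are small in total.* Fix $s\in S$. For $i<m$, choose $\zeta_i$ maximizing $|E_i(\zeta_i,s)|$. Divide these indices into four classes, according to the parity of $\zeta_i$ and to whether $E_i(\zeta_i,s)\ge0$. Let $I$ be a subset of one class with $|I|\le\theta-1$.

Set $z_i=\zeta_i$ for $i\in I$. Give the other entries among $z_1,\dots,z_{m-1}$ far values of the same parity, so that exactly $\theta-1$ of these $m-1$ entries are nonnegative. This is possible because $|I|\le\theta-1\le m-\theta$. Put
$$V=\sum_{i<m}W_iH(z_i),\qquad\mathcal E=\sum_{i\in I}E_i(\zeta_i,s).$$
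Taking $z_m$ far negative and then far positive in (6) gives
$$V+\mathcal E<\theta'\le V+\mathcal E+W_m.$$
Replacing each $\zeta_i$ by a far integer with the same parity and the same value of $H$ gives
$$V<\theta'\le V+W_m.$$
Hence $\sum_{i\in I}|E_i(\zeta_i,s)|=|\mathcal E|<W_m$.

Since $3(\theta-1)\ge m-1$, each class splits into at most three such sets $I$. Therefore
$$\sum_{i<m}\max_y|E_i(y,s)|\le12W_m.$$
Multiplying by $|\lambda(s)|$ and summing over $s$ gives $\sum_{i<m}\eta_i\le12\Lambda W_m$.

*Many gadgets are large.* By Markov's inequality, at least $(m-1)/2\ge m/3$ indices satisfy
$$\eta_i\le\frac{24\Lambda W_m}{m-1}\le\frac{36\Lambda W_i}{m}.$$
Apply Lemma 5 to each of them with $\rho=m/(36\Lambda)\ge8$. Their sizes add up to at least $M_0$, as required.

For $S=\mathbb B^k$, the inequality $k!/k^k\ge e^{-k}$ gives
$$M_0\ge\frac{m^2}{216}\Big(\frac m{576\pi e}\Big)^k\ge\Big(\frac m{5000}\Big)^{k+2}.$$
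When $m<288$, the last expression is less than $1$, so the stated bound holds in that case too. ∎

## 7 Conclusion

We have determined the width needed to make a two-block BNN exactly fair. Keeping the length can raise the width to the power $\kappa+2$, whereas one more block makes the increase linear. An encoding of constant parity also makes it linear, and an encoding on a sphere removes it. These distinctions are invisible when blocks are treated as arbitrary Boolean functions, and a synthesis procedure can use them when it selects hyper-parameters.

The results concern the worst case and exact preservation of predictions. They do not bound the accuracy lost on a particular dataset. We leave open the corresponding question when a small fraction of predictions may change, and the exact constant in $\Pi_3(\mathbb B^k,m)$.

## A Appendix

### A.1 Proof of Lemma 2

Put $Q=4kmM$ and $\Delta=(36km^2M^2)^2$. Then $N\ge4mM\Delta+2Q$.

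*Selecting switches.* A *switch* is a vector $\gamma\in\{0,\pm1\}^n$ orthogonal to all the $h_i$, whose support has at most $4m$ positions and meets each group in an even number of positions. A switch has two *settings*, which assign $x_p=(1+\gamma_p)/2$ or $x_p=(1-\gamma_p)/2$ throughout its support. Both contribute zero to every $\ell_i$.

Process the neurons in turn. For a neuron with weight vector $w$ on $x$, repeatedly select a switch $\gamma$ with $\langle w,\gamma\rangle\ne0$ whose support avoids all switches selected so far. Stop when $\Delta$ switches have been selected for this neuron, or when none is available. Call the neuron *foreign* in the first case and *native* otherwise.

Let $U$ be the set of positions still unused at the end. Each $|U\cap X_a|$ is even and at least $2Q$.

*Native neurons.* The weight vector $w$ of a native neuron is orthogonal to every switch supported in $U$. Switches with one entry $+1$ and one entry $-1$ in the same group show that $w$ has a constant value $w^{(a)}$ on $U\cap X_a$.

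Next take a vector supported in $U$ with two entries $+1$ in each of $X_1,\dots,X_m$, and $2|m-2|$ entries $\operatorname{sgn}(2-m)$ in $X_0$. It is a switch, so
$$w^{(1)}+\dots+w^{(m)}=(m-2)w^{(0)}.$$
Exactly one $w^{(i)}$ thus differs from $w^{(0)}$. In other words, $w=\pm h_i$ on $U$.

*Foreign neurons.* Keep $2Q$ positions of each $U\cap X_a$ *free*. Set half of the other positions of $U\cap X_a$ to $0$ and half to $1$. The free positions and the sensitive bits number at most $R=17km^2M$ in total.

Choose the settings of the selected switches independently and uniformly. Evaluate the unit form of a foreign neuron with all free and sensitive bits equal to $0$. Condition on the switches selected for other neurons. By Erdős's theorem, the value lies in $[-R,R]$ with probability at most $(2R+1)/\sqrt\Delta<1/M$.

Hence some choice of settings puts all these values outside $[-R,R]$. Fix such a choice. Every foreign neuron is now constant. Every native neuron has the form $H(\ell_i(x)-b-d(s,v))$, or is the negation of such a function.

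*Choosing a window.* Each native neuron has $|b|-k-1\le Z\le|b|+k-1$ for exactly $2k+1$ integers $Z$. Choose an integer $Z$ with $1\le Z\le(2k+1)M+1$ outside all these intervals. Each native neuron then falls into one of two cases.

- If $|b|\ge Z+k+2$, it is constant, also in $s$, as long as $|\ell_i(x)|\le Z+1$.
- If $|b|\le Z-k$, then $H(y-b-d(s,v))=H(y)$ whenever $|y|\ge Z$.

*Defining $x(z)$.* Let $Q+y_a$ be the number of ones among the free positions of $X_a$. The integers $y_a\in[-Q,Q]$ can be chosen independently, and
$$\ell_i(x)=y_0+\dots+y_m-2y_i.$$
Suppose first that $z$ is coherent with parity $p\in\{0,1\}$, and that all $|z_i|\le Z+1$. Put $y_i=(p-z_i)/2$ for $i\ge1$, and $y_0=p-\sum_{i\ge1}y_i$. Since $Z+1\le5kM$, we have $|y_i|\le3kM$ and $|y_0|\le3kmM+1\le Q$. This defines an input $x(z)$ with $\ell_i(x(z))=z_i$, and both claims hold on this range.

For a general coherent $z$, replace each entry outside $[-Z-1,Z+1]$ by the element of $\{\pm Z,\pm(Z+1)\}$ with the same sign and parity. Let $x(z)$ be the input assigned to the resulting vector. The two cases above show that both claims remain true. ∎

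### A.2 Proof of Lemma 4

*A real approximate inverse.* Put $\delta=1/(4m)$. For $\omega\in[0,2\pi]$, write $u=|\omega-\pi|$. Let $\psi(\omega)$ be $0$ for $u\le\delta$, be $1$ for $u\ge2\delta$, and be linear in $u$ in between. Define
$$\varphi(\omega)=\frac{\psi(\omega)}{(1+e^{\mathrm i\omega})^\kappa}=\sum_z\alpha_ze^{\mathrm iz\omega},\qquad\frac{\psi(\omega)-1}{1-e^{\mathrm i\omega}}=\sum_z\varepsilon_ze^{\mathrm iz\omega},$$
where a quotient is zero wherever its numerator is zero. Both functions are periodic and Lipschitz. Their Fourier coefficients are real, because $\psi(2\pi-\omega)=\psi(\omega)$.

The second function has modulus at most $1$ and is supported on an interval of length $4\delta$. Hence $|\varepsilon_z|\le\delta$.

Since $|1+e^{\mathrm i\omega}|=2\sin(u/2)\ge u/2$, for $u\ge\delta$ we have, almost everywhere,
$$|\varphi|\le(2/u)^\kappa,\qquad\delta|\varphi'|\le(2\kappa+1)(2/u)^\kappa .$$
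Both vanish for $u<\delta$. Parseval's identity gives
$$\sum_z(1+\delta^2z^2)\alpha_z^2\le\frac{10\kappa^2}\pi\int_\delta^\infty(2/u)^{2\kappa}\,du\le\frac{10\kappa^2\delta}{\pi}(2/\delta)^{2\kappa}.$$
As in Carlson's inequality [3], apply Cauchy–Schwarz together with $\sum_z(1+\delta^2z^2)^{-1}\le1+\pi/\delta$. This yields
$$\sum_z|\alpha_z|\le4\kappa(2/\delta)^\kappa=4\kappa(8m)^\kappa.\tag{7}$$

Put $A(z)=\sum_{y\le z}\alpha_y$. It tends to $0$ at $-\infty$, and to $\varphi(0)=2^{-\kappa}$ at $+\infty$. Compare coefficients in
$$(1+e^{\mathrm i\omega})^\kappa\varphi(\omega)=1+(1-e^{\mathrm i\omega})\sum_z\varepsilon_ze^{\mathrm iz\omega}$$
and take partial sums. We obtain
$$\sum_{r=0}^\kappa\binom\kappa rA(z-r)=H(z)+\varepsilon_z.\tag{8}$$

*Rounding.* For $\xi\in(0,1)$, put $\tilde A(z)=\lfloor W_0A(z)+\xi\rfloor$ and $a_z=\tilde A(z)-\tilde A(z-1)$. The limits of $W_0A$ are the integers $0$ and $4m$. Hence $a(t)=\sum_za_zt^z$ is an integer Laurent polynomial with $a(1)=4m$.

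For uniform $\xi$, the expectation of $|a_z|$ is $W_0|\alpha_z|$. By (7), some $\xi$ gives
$$\|a\|_1\le4\kappa W_0(8m)^\kappa=\kappa(16m)^{\kappa+1}.$$

Since $2^\kappa a(1)=W_0$, we can write $(1+t)^\kappa a(t)=W_0+(1-t)E_0(t)$. The coefficient of $t^z$ in $E_0$ is
$$\sum_{r=0}^\kappa\binom\kappa r\tilde A(z-r)-W_0H(z).$$
By (8) and $|\tilde A-W_0A|<1$, its absolute value is less than $2^\kappa+W_0\delta=W_0/(2m)$. ∎

### A.3 Proof of Lemma 5

Let the gadget have size $M$. Multiply (2) by $\lambda(s)$ and sum over $S$, obtaining
$$D(t):=\sum_{j=1}^M\sigma_jt^{b_j}\sum_s\lambda(s)t^{d(s,v_j)}=W+(1-t)\bar E(t),\qquad\|\bar E\|_\infty\le\eta.$$

*The zero at $-1$.* At $t=-e^{\mathrm iu}$, the inner sum equals
$$\chi(v_j)\sum_s\lambda(s)\chi(s)e^{\mathrm iu\,d(s,v_j)}.$$
The distance is affine in $s$. By (5), the Taylor terms of order less than $\kappa$ therefore cancel. Bounding the remainder of the exponential gives
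$$|D(-e^{\mathrm iu})|\le M\Lambda\frac{(k|u|)^\kappa}{\kappa!}.\tag{9}$$

*The gain is large.* By (9), $D(-1)=0$. Since $W\ne0$, it follows that $\bar E\ne0$. Thus $E_s\ne0$ for some $s$ with $\lambda(s)\ne0$. Errors are integers, so $\eta\ge\lambda_0$, and therefore
$$W\ge\rho\lambda_0.\tag{10}$$

*The size is large compared with the gain.* Put $\delta=8\pi/\rho\le\pi$, and let $K(u)=\max(0,1-|u|/\delta)$ on $[-\pi,\pi]$. Its Fourier coefficients are
$$\hat K_0=\frac\delta{2\pi}=\frac4\rho,\qquad\hat K_z=\frac{1-\cos\delta z}{\pi\delta z^2}\quad(z\ne0).$$
They are nonnegative and sum to $K(0)=1$. All coefficients of $(1-t)\bar E(t)$ have absolute value at most $2\eta\le2W/\rho$. Hence
$$\Big|\frac1{2\pi}\int_{-\pi}^{\pi}K(u)D(-e^{\mathrm iu})\,du\Big|\ge W\hat K_0-2\eta\ge\frac{W\hat K_0}2.$$
By (9), the left side is at most $\hat K_0M\Lambda(k\delta)^\kappa/\kappa!$. Therefore
$$M\ge\frac{W\kappa!}{2\Lambda k^\kappa}\Big(\frac\rho{8\pi}\Big)^\kappa,$$
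and (10) completes the proof. ∎
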